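# Leader-Following Consensus of Unstable Linear Agents Under Switching Topologies: The Critical Switching Period

Claude

*Autonomous unpublished manuscript*

**Abstract.** A group of $N\ge2$ identical stabilizable linear time invariant (LTI) agents is to follow a leader by a common static feedback of relative states. The unweighted interaction graph has dwell time $\tau$ and is jointly connected over windows of length at most $T$. We study how small $T$ has to be. Put $L=T/\tau$ and $\Theta=L\prod_{j=1}^{N-1}(1+jL)$. For directed graphs, $gT<4/(e(N+4)^2\Theta)$ is sufficient, where $g$ is computed from the agent model alone. For unstable first-order agents and integer $L\ge3$, this bound is optimal up to an absolute factor, and the factor tends to one as $N,L\to\infty$. For undirected or balanced follower graphs, $\alpha T<\ln\sec\frac{\pi}{2N}$ is sufficient, where $\alpha$ is the largest real part of the agent's eigenvalues. For first-order agents and $\tau\le T/2$, it is also necessary. The sufficient conditions have observer-based counterparts.

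## 1. Introduction

Agents that exchange information over unreliable links may be connected only through the union of their graphs over a time window. If the agents are unstable, their tracking errors grow while the links are down. Whether they can follow a leader then depends on how the window length $T$ compares with their instability.

Early results for LTI agents on jointly connected graphs assumed neutral stability [8, 12]. Ni, Wang and Xiong [9], drawing on the fast switching theory of [11], treated all stabilizable agents on directed graphs. Their main theorem asserts consensus under a Riccati gain when $T$ is small enough. It does not say how the admissible $T$ depends on the number of agents or on the dwell time.

Later work has given quantitative sufficient conditions. Qin and Yu [10] allowed weakly unstable agents on directed graphs when the input matrix has full row rank. Contraction estimates for integrators with given coupling can be found in [1]. For undirected graphs, Wang, Zhu and Feng [13] bounded the admissible instability in the leaderless problem through products of projections. The closest result to ours is its leader-following counterpart by Chen, Liu and Huang [2], whose bound involves a signal-dependent number that is shown only to be less than one. Koo, Lee and Shim [4] point out that raising the coupling gain does not in general give an arbitrary decay rate under joint connectivity. Xu et al. [14] change the protocol, using reachability information to discard harmful links.

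We keep the static protocol and the graph assumptions of [9], and look for the longest window for which one gain works under every admissible switching signal. In place of averaging, we follow the sums of the $j$ largest entries of a suitable vector, a device that goes back to Lovász and Simonovits [5].

The contributions are the following.

- For stabilizable agents on directed graphs, "$T$ small enough" is replaced by an explicit bound, with an explicit gain.
- For unstable first-order agents and integer $T/\tau\ge3$, one periodic signal shows that this bound is optimal within a factor of 54. The factor tends to one as $N$ and $T/\tau$ both grow.
- For balanced graphs, the constant of [2] is bounded by $\cos\frac{\pi}{2N}$. The resulting condition is necessary and sufficient for first-order agents when $\tau\le T/2$. The order $N^{-2}$ is familiar from distributed averaging [7]; the contribution is the exact threshold.

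Section 2 formulates the problem, and Section 3 gives the main theorems. Section 4 treats observers, Section 5 evaluates the bounds, and Section 6 concludes. Three lemmas on graphs are proved in the Appendix.

## 2. Problem Formulation and Preliminaries

The leader and the $N\ge2$ followers obey
$$\dot x_0=Ax_0,\qquad \dot x_i=Ax_i+Bu_i,\quad i=1,\dots,N,\tag{1}$$
where $x_i\in\mathbb R^n$, $u_i\in\mathbb R^m$, and $B$ has full column rank. We write $\alpha(A)$ for the largest real part of an eigenvalue of $A$, $\|\cdot\|$ for the Euclidean norm and its induced norm, $\mathbf e_i$ for the coordinate vectors, and $\mathbf 1$ for the vector of ones. The agents are *first-order* if $A=a\in\mathbb R$ and $B=1$.

**Assumption 2.1.** $(A,B)$ is stabilizable.

The network is a directed graph on $\{0,\dots,N\}$ without self-loops. Set $a_{ij}(t)=1$ if follower $i$ receives from node $j$ at time $t$, and $a_{ij}(t)=0$ otherwise. The protocol is
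$$u_i=Kz_i,\qquad z_i=\sum_{j=0}^Na_{ij}(t)(x_j-x_i).\tag{2}$$
The structure matrix $\mathcal H(t)\in\mathbb R^{N\times N}$ has entries $\mathcal H_{ii}=\sum_{j=0}^Na_{ij}$ and $\mathcal H_{ij}=-a_{ij}$ for $j\ne i$. The stacked errors $\varepsilon_i=x_i-x_0$ satisfy
$$\dot\varepsilon=[I_N\otimes A-\mathcal H(t)\otimes BK]\varepsilon.\tag{3}$$

**Definition 2.2 (Switching classes).** Let $0<\tau\le T$.

- A signal belongs to $\Sigma(T,\tau)$ if $[0,\infty)$ is divided into contiguous *windows* of length at most $T$ with two properties. Each window is divided into subintervals of length at least $\tau$ on which the graph is constant. In the union of the graphs of each window, every follower can be reached from node $0$.
- It belongs to $\Sigma_b(T,\tau)$ if, in addition, the subgraph on the followers is always *balanced*: each node has equal in-degree and out-degree in that subgraph. Undirected subgraphs are balanced.

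A gain $K$ *achieves consensus on a class* if (3) is exponentially stable, with the same constants, for all signals in the class. A signal *defeats* $K$ if some solution of (3) does not tend to zero.

For $k>0$, let $\Phi(t,s)$ be the transition matrix of $\dot w=-k\mathcal H(t)w$. For $t\ge s$ it is nonnegative, with row sums at most one. Define
$$\Gamma=\sup_{t\ge0}\max_i\int_0^t\mathbf e_i^\top\Phi(t,s)\mathbf 1\,ds.$$
For a block matrix $\begin{pmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{pmatrix}$ with $A_{22}$ Hurwitz, define
$$g=g_0+\int_0^\infty\|A_{12}e^{A_{22}t}A_{21}\|\,dt,\qquad g_0=\max\Big\{0,\lambda_{\max}\Big(\tfrac{A_{11}+A_{11}^\top}{2}\Big)\Big\}.\tag{4}$$
If the block $A_{22}$ is empty, the integral is zero. We will use the following form of the small-gain argument.

**Lemma 2.3.** *If $\Gamma\le\Gamma_0$ and $g\Gamma_0<1$, then*
$$\dot v_i=A_{11}v_i+A_{12}\eta_i-k\sum_{j=1}^N\mathcal H_{ij}(t)v_j,\qquad \dot\eta_i=A_{21}v_i+A_{22}\eta_i\tag{5}$$
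*is exponentially stable, with constants depending only on the blocks, $N$ and $\Gamma_0$.*

**Proof:** Put $w_i=\|v_i\|$ and $\bar w(t)=\max_i\sup_{s\le t}w_i(s)$. The off-diagonal entries of $\mathcal H$ are nonpositive, so almost everywhere
$$\dot w_i\le-k(\mathcal Hw)_i+g_0w_i+\|A_{12}\eta_i\|.$$
Solving for $\eta_i$ bounds the last two terms by $g\bar w(t)+c\|\eta(0)\|$, where $c=\sup_{t\ge0}\|A_{12}e^{A_{22}t}\|$. Since $\Phi$ is nonnegative,
$$\bar w(t)\le\bar w(0)+\Gamma_0\big(g\bar w(t)+c\|\eta(0)\|\big).$$
Hence $v$, and then $\eta$, is bounded by a constant times the initial norm.

The functions $e^{\lambda t}(v,\eta)$ satisfy (5) with $\lambda I$ added to both diagonal blocks. For small $\lambda>0$ the hypotheses still hold, so these functions obey the same kind of bound. ∎

## 3. Leader-Following Consensus of Multiple LTI Systems

We begin with directed graphs. Set
$$L=\frac T\tau,\qquad\Theta=L\prod_{j=1}^{N-1}(1+jL),$$
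so that $(N-1)!\,L^N\le\Theta\le N!\,L^N$. The next two lemmas estimate $\Phi$ from opposite sides. Their proofs are in the Appendix.

**Lemma 3.1.** *Let $k=\dfrac{4}{(N+1)(N+2)T}$. Every signal in $\Sigma(T,\tau)$ satisfies $\Gamma\le\frac e4(N+4)^2\,\Theta\,T$.*

For integer $L\ge3$, define a $T$-periodic signal $\sigma^*\in\Sigma(T,\tau)$ as follows. Follower $j$ always receives from followers $1,\dots,j-1$. It receives from follower $j+1$, or from the leader if $j=N$, exactly when $t\in[(j-1)\tau,j\tau)+T\mathbb Z$. There are no other edges.

**Lemma 3.2.** *Under $\sigma^*$, for every $k>0$ and every integer $\nu\ge0$,*
$$\mathbf e_1^\top\Phi(\nu T,0)\mathbf 1\ge e^{-\nu\rho(k)},\qquad\rho(k)=\frac{kT}{\Theta}\exp\Big(-\frac{k(T-2\tau)N(N-1)}4\Big).$$

To construct the gain, use Assumption 2.1 to choose $P>0$ with
$$PA+A^\top P-2PBB^\top P+I_n<0.\tag{6}$$
Let $K_0=(B^\top PB)^{-1}B^\top P$. Choose $E\in\mathbb R^{n\times(n-m)}$ with $B^\top PE=0$ and $E^\top PE=I$. The inverse of $(B\ \ E)$ has block rows $K_0$ and $E^\top P$. In the basis $(B\ \ E)$, the matrix $BK_0$ becomes $\operatorname{diag}(I_m,0)$, and $A$ becomes
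$$\begin{pmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{pmatrix}=\begin{pmatrix}K_0AB&K_0AE\\E^\top PAB&E^\top PAE\end{pmatrix}.\tag{7}$$
This is the usual zero-dynamics decomposition. By (6), $A_{22}+A_{22}^\top<0$, so (4) defines a finite number $g$. It does not depend on $N$, $T$ or $\tau$. For first-order agents with $a>0$, we have $g=a$.

**Theorem 3.3.** *Consider (1)–(2) under Assumption 2.1.*

*(1) If*
$$gT<\frac{4}{e\,(N+4)^2\,\Theta},\tag{8}$$
*then $K=\dfrac{4}{(N+1)(N+2)T}K_0$ achieves consensus on $\Sigma(T,\tau)$.*

*(2) If the agents are first-order, $L\ge3$ is an integer, and*
$$aT\ge\frac L{L-2}\cdot\frac4{e\,N(N-1)\,\Theta},\tag{9}$$
*then $\sigma^*$ defeats every gain $K\in\mathbb R$.*

**Proof:** (1) Write $\varepsilon_i=Bv_i+E\eta_i$. Then (3) becomes (5), with the blocks (7) and the value of $k$ in Lemma 3.1. By that lemma and (8), Lemma 2.3 applies.

(2) If $K\le0$, the matrix $aI-K\mathcal H(t)$ has positive trace. The determinant of the transition matrix then increases, so not all solutions tend to zero.

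Let $K=k>0$. Since $ke^{-ck}\le1/(ec)$ for $c>0$, the number $\rho(k)$ is at most the right side of (9). For $\varepsilon(0)=\mathbf 1$, Lemma 3.2 gives
$$\varepsilon_1(\nu T)\ge e^{\nu(aT-\rho(k))}\ge1\qquad\text{for all }\nu.\qquad∎$$

**Remark 3.4.** The ratio of the bounds (9) and (8) is $\frac{L}{L-2}\cdot\frac{(N+4)^2}{N(N-1)}$. It is at most 54 and tends to one as $N,L\to\infty$. In this limit, with $L$ an integer, the critical value of $aT$ for first-order agents is therefore
$$(1+o(1))\,\frac{4}{eN^2\Theta}.$$

**Remark 3.5.** Fix $a>0$, $T$ and an integer $L\ge3$. Since $\rho(k)\to0$ as $k\to\infty$, the signal $\sigma^*$ defeats every sufficiently large gain. Moreover, for fixed $a>0$ and $T$, condition (9) holds for all large $L$. Thus neither the high-gain design of [2, 13] nor its independence of the dwell time carries over to directed graphs.

**Remark 3.6.** The gain in [9] is $B^\top P$, with the quadratic term of (6) multiplied by a lower bound $\bar\delta$ on the real parts of the eigenvalues of window averages of $\mathcal H$. It is not enough to take this bound over the windows that actually occur.

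For example, let the chains $0\to1\to2$ and $0\to2\to1$ occupy alternate windows of length $T$. Each average has the single eigenvalue $1$, and $A=2$, $B=1$, $P=3$ satisfy (6). The mean of the two structure matrices has the eigenvalue $1/2$, and $2-3/2>0$. Hence (3) is unstable for all small $T$. Our proofs do not use the theorem of [9].

We now turn to balanced graphs. For such a graph,
$$w^\top\mathcal Hw=\tfrac12\sum_{i,j\ge1}a_{ij}(w_i-w_j)^2+\sum_ia_{i0}w_i^2.$$
This form vanishes exactly on the vectors that are constant on each weak component of the follower graph and zero on each component that receives from the leader. Let $\Pi$ be the orthogonal projection onto these vectors. Both $\mathcal H$ and $\mathcal H^\top$ annihilate them. Since there are finitely many graphs, there is one $\delta>0$ such that all balanced graphs satisfy
$$\mathcal H\Pi=\Pi\mathcal H=0,\qquad\mathcal H+\mathcal H^\top\ge\delta(I-\Pi).\tag{10}$$

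For controllable agents and undirected graphs, [2, Theorem 1] gives consensus when $\alpha(A)T<-\ln d$. Here $d<1$ is the largest norm of the product of these projections over a window of the given signal. The following lemma, proved in the Appendix, bounds such products for all signals. Throughout,
$$\mu=\cos\frac{\pi}{2N}.$$

**Lemma 3.7.** *Let $\Pi_1,\dots,\Pi_q$ be the projections of balanced graphs in whose union every follower can be reached from node $0$. Then $\|\Pi_q\cdots\Pi_1\|\le\mu$.*

**Theorem 3.8.** *Consider (1)–(2) under Assumption 2.1.*

*(1) If*
$$\alpha(A)\,T<\ln\sec\frac\pi{2N},\tag{11}$$
*then for each $\tau\in(0,T]$ some gain achieves consensus on $\Sigma_b(T,\tau)$.*

*(2) If the agents are first-order, $\tau\le T/2$, and (11) fails, then one periodic signal in $\Sigma_b(T,\tau)$, with undirected follower graphs, defeats every gain.*

**Proof:** (1) We use the Gramian design of [2, 13]. Suppose first that $(A,B)$ is controllable. Choose $a'>\max\{\alpha(A),0\}$ with $\mu e^{a'T}<1$, and choose coordinates in which $\|e^{At}\|\le e^{a't}$ for $t\ge0$. For $\gamma\ge0$, put
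$$W_\gamma=\int_0^{\tau/2}e^{-2\gamma s}e^{-As}BB^\top e^{-A^\top s}ds,\qquad P_\gamma=W_\gamma^{-1},\qquad K=\delta^{-1}B^\top P_\gamma.$$
Integrating the derivative of the integrand gives $(A+\gamma I)W_\gamma+W_\gamma(A+\gamma I)^\top\le BB^\top$. Equivalently,
$$P_\gamma A+A^\top P_\gamma-P_\gamma BB^\top P_\gamma\le-2\gamma P_\gamma.$$

Fix a balanced graph. By (10), the range and the kernel of $\Pi\otimes I_n$ are invariant under (3). On the range, the coupling vanishes. On the kernel, $V=\varepsilon^\top(I_N\otimes P_\gamma)\varepsilon$ satisfies $\dot V\le-2\gamma V$, again by (10).

Let $\chi$ be the condition number of $W_0$. Since $e^{-\gamma\tau}W_0\le W_\gamma\le W_0$, the condition number of $P_\gamma$ is at most $\chi e^{\gamma\tau}$. Therefore
$$\big\|e^{(I_N\otimes A-\mathcal H\otimes BK)t}-\Pi\otimes e^{At}\big\|\le\sqrt\chi\,e^{-\gamma\tau/2},\qquad t\ge\tau.\tag{12}$$

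A window of length $\ell\le T$ has $q\le L$ subintervals. By (12), its transition matrix tends to $(\Pi_q\cdots\Pi_1)\otimes e^{A\ell}$ as $\gamma\to\infty$, uniformly over all windows. By Lemma 3.7, this limit has norm at most $\mu e^{a'T}<1$. For one large $\gamma$, all windows thus contract by a common factor. Growth within a window is uniformly bounded, so (3) is exponentially stable.

For a stabilizable pair, apply this design to the controllable part of a Kalman decomposition, with zero gain on the other coordinates. Those coordinates decay exponentially and enter the controllable part as an input, which preserves exponential stability.

(2) For $j<N$, let link $j$ be the undirected edge $\{j,j+1\}$. Let link $N$ be the edge from the leader to follower $N$. Use the odd links on $[0,T/2)$. Afterwards alternate between the even links and the odd links in phases of length $T$. With the windows $[rT,(r+1)T)$, this signal belongs to $\Sigma_b(T,\tau)$.

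Gains $K\le0$ are excluded as in Theorem 3.3, so let $K=k>0$. Put
$$Z_j=e^{-at}(\varepsilon_1+\dots+\varepsilon_j),\qquad Z_0=0,\qquad Z_{N+1}=Z_{N-1}.$$
While link $j$ is absent, $Z_j$ is constant. While it is present, $Z_{j-1}$ and $Z_{j+1}$ are constant and
$$\dot Z_j=-k_j\Big(Z_j-\frac{Z_{j-1}+Z_{j+1}}2\Big),$$
where $k_j=2k$ for $j<N$ and $k_N=k$.

The numbers $h_j=\sin\frac{j\pi}{2N}$ satisfy $h_{j-1}+h_{j+1}=2\mu h_j$, $h_0=0$ and $h_{N+1}=h_{N-1}$. Hence, if $c>0$ and $Z_j\ge ch_j$ for all $j$ at the start of a phase, then $Z_j\ge c\mu h_j$ for all $j$ at its end. Start from $Z_j(0)=h_j$. At $t=T/2+rT$ we obtain
$$\sum_i\varepsilon_i(t)\ge e^{arT}\mu^{r+1}\ge\mu,$$
because failure of (11) means $\mu e^{aT}\ge1$. ∎

**Remark 3.9.** The right side of (11) is asymptotic to $\pi^2/(8N^2)$ and does not involve $\tau$. For unstable first-order agents and integer $L\ge3$, giving up balance thus shortens the critical window by the factor $\Theta$, up to absolute constants.

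## 4. Observer-Based Leader-Following Consensus

Suppose now that only relative values of the outputs $y_i=Cx_i$ are measured.

**Assumption 4.1.** $(A,B)$ is stabilizable, $(A,C)$ is detectable, and $C$ has full row rank.

As in [9], neighbouring observers exchange their outputs. With $\hat\varepsilon_0=0$, let
$$\dot{\hat\varepsilon}_i=A\hat\varepsilon_i+Bu_i+K_o\sum_{j=0}^Na_{ij}(t)\big[C(\hat\varepsilon_j-\hat\varepsilon_i)-(y_j-y_i)\big],\qquad u_i=F\hat\varepsilon_i,\tag{13}$$
where $A+BF$ is Hurwitz. With $\tilde\varepsilon=\hat\varepsilon-\varepsilon$, the closed loop is
$$\dot{\tilde\varepsilon}=[I_N\otimes A-\mathcal H(t)\otimes K_oC]\tilde\varepsilon,\qquad\dot\varepsilon=[I_N\otimes(A+BF)]\varepsilon+(I_N\otimes BF)\tilde\varepsilon.\tag{14}$$
Let $K_0'$ and $g'$ be obtained from (6), (7) and (4) for the pair $(A^\top,C^\top)$.

**Theorem 4.2.** *Let Assumption 4.1 hold.*

*(1) If (8) holds with $g'$ in place of $g$, then $K_o=\frac4{(N+1)(N+2)T}(K_0')^\top$ makes (14) exponentially stable for every signal in $\Sigma(T,\tau)$.*

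*(2) If (11) holds, then some $K_o$ makes (14) exponentially stable for every signal in $\Sigma_b(T,\tau)$.*

**Proof:** The system is a cascade, so it suffices to treat its first equation.

(1) Transpose the decomposition (7) of the dual pair. This gives coordinates in which $K_oC=k\operatorname{diag}(I,0)$, with $k$ as in Lemma 3.1, and in which $A$ is the transpose of the dual block matrix. Transposition does not change (4), so Lemmas 2.3 and 3.1 apply.

(2) Let $(A,C)$ be observable. Since $\mathcal H^\top$ also satisfies (10), estimate (12) holds for $A^\top$, $C^\top$ and $\mathcal H^\top$. Its transpose is the same estimate for the observer error, with $K_o=K^\top$. The window argument of Theorem 3.8 then applies unchanged. For a detectable pair, use this gain on the observable part. The remaining part is Hurwitz and has an exponentially decaying input. ∎

## 5. Numerical Results

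The table evaluates the bounds on $aT$ for unstable first-order agents with $L=3$, rounded to two digits.

| $N$ | $\Theta$ | Directed: sufficient below (8) | Directed: impossible from (9) | Balanced: exact threshold (11) |
|---|---|---|---|---|
| 2 | 12 | $3.4\times10^{-3}$ | $0.18$ | $0.35$ |
| 4 | 840 | $2.7\times10^{-5}$ | $4.4\times10^{-4}$ | $0.079$ |
| 8 | 73 032 960 | $1.4\times10^{-10}$ | $1.1\times10^{-9}$ | $0.019$ |

With eight followers, balanced networks tolerate windows more than $10^7$ times longer than general directed networks do.

## 6. Conclusions

We have given explicit window lengths under which a common static gain makes stabilizable agents follow a leader, for directed and for balanced jointly connected graphs. First-order agents show that the directed bound is asymptotically exact as $N$ and the integer $T/\tau$ grow, and that the balanced bound is exact for $\tau\le T/2$.

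The converse results concern first-order agents, a common static gain and the worst signal in the class. A particular higher-order model, a known signal or a richer protocol may admit longer windows. We have not determined the critical window of each individual pair $(A,B)$.

## Appendix

The first two proofs follow a row of $\Phi$ backwards in time. Fix $t$ and an index $i_0$, and put $p(s)=\mathbf e_{i_0}^\top\Phi(t,t-s)$ for $0\le s\le t$. For a set $W$ of followers, write $p_W=\sum_{i\in W}p_i$, and let $M=\sum_ip_i$. Then $p\ge0$, $M(0)=1$, and $M$ is nonincreasing. From $\dot p=-kp\,\mathcal H(t-s)$ we get
$$\dot p_W=k\sum_{i\notin W}p_i\sum_{l\in W}a_{il}-k\sum_{i\in W}p_i\sum_{l\notin W}a_{il}.\tag{15}$$
Here $i$ ranges over followers, $l$ may be the leader, and $a_{il}$ is evaluated at $t-s$.

We also use $\phi(x)=\sinh(x)/x$. On $[0,\infty)$ it is increasing and satisfies $1\le\phi(x)\le e^{x^2/6}$. Since $\ln\phi$ is convex and vanishes at zero, $\phi(x)\phi(y)\le\phi(x+y)$ for $x,y\ge0$.

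**Proof of Lemma 3.1:** Put $\kappa=kT$ and $\beta=1-e^{-\kappa/L}$. The $s$-interval $[0,t]$ consists of an initial piece shorter than $T$, followed by $\nu$ complete windows traversed backwards. At their endpoints, numbered $r=0,\dots,\nu$, define for $0\le j\le N$
$$S_j^r=\max_{|W|=j}p_W,\qquad R_j^r=S_N^r-S_j^r,\qquad D_j=\sum_{r=0}^{\nu-1}R_j^r.$$
Then $D_N=0$ and $\int_0^tM\,ds\le T(1+D_0)$.

Consider the window starting at endpoint $r$, and measure $s$ from that endpoint. Let $R_W(s)=S_N^r-p_W(s)\ge0$. The first term of (15) is at most $k|W|R_W$, so
$$R_W(s)\ge e^{-k|W|s}R_{|W|}^r.\tag{16}$$

Let $|W|=j\ge1$. By joint connectivity, some $i\in W$ receives from a node outside $W$ throughout an interval of length $\tau$. Let $b(s)$ be the indicator of that interval. Since $p_i=R_{W\setminus\{i\}}-R_W$, equation (15) gives
$$\dot R_W\ge-kjR_W+kb\,(R_{W\setminus\{i\}}-R_W).$$
By (16), the function $u=e^{kjs}R_W$ satisfies $\dot u\ge kb\,(R_{j-1}^r-u)$. At the end of the window, therefore, $u\ge(1-\beta)R_j^r+\beta R_{j-1}^r$. Minimizing over $W$ yields
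$$R_j^r+S_j^r-S_j^{r+1}\ge e^{-\kappa j}\big[(1-\beta)R_j^r+\beta R_{j-1}^r\big].$$
Sum over $r$ and use $S_j^0-S_j^\nu\le1$. This gives
$$D_{j-1}\le c_jD_j+\frac{e^{\kappa N}}\beta,\qquad c_j=\frac{e^{\kappa j}-e^{-\kappa/L}}{1-e^{-\kappa/L}}.$$
Hence $D_0\le\beta^{-1}e^{\kappa N}\sum_{j=1}^Nc_1\cdots c_{j-1}$.

It remains to estimate the constants. We have $\beta^{-1}\le(L/\kappa)e^{\kappa/2}$. For $j\le N-1$,
$$c_j=(1+jL)\,e^{\kappa j/2}\,\frac{\phi(\kappa(j+1/L)/2)}{\phi(\kappa/(2L))}\le(1+jL)\exp\Big(\frac{\kappa j}2+\frac{\kappa^2N^2}{24}\Big).$$
The numbers $\Theta_j=L\prod_{i=1}^{j-1}(1+iL)$ satisfy $\Theta_{j+1}\ge(j+1)\Theta_j$, so $\sum_{j=1}^N\Theta_j\le(1+2/N)\Theta$. Thus
$$D_0\le\frac1\kappa\exp\Big(\frac{\kappa(N+1)(N+2)}4+\frac{\kappa^2N^3}{24}\Big)\frac{N+2}N\,\Theta.$$
For our value of $\kappa$, the first term in the exponent is $1$ and the second is at most $1/(N+5)$. Using $e^{1/(N+5)}\le\frac{N+5}{N+4}$ and $(N+1)(N+2)\le N(N+4)$, we obtain
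$$D_0\le\tfrac e4(N+2)(N+5)\,\Theta.$$
It follows that $1+D_0\le\frac e4(N+4)^2\Theta$. ∎

**Proof of Lemma 3.2:** Take $t=\nu T$ and $i_0=1$. We must bound $M(\nu T)$ from below. In backward time, the intermittent edge of follower $j$ is present on $(-j\tau,-(j-1)\tau]+T\mathbb Z$. Call these intervals *pulse $j$*, and let $b_j$ be their indicator. Pulse $j$ ends where pulse $j-1$ begins.

For $W=\{1,\dots,j\}$ with $1\le j<N$, equation (15) gives
$$\dot p_W=kj(M-p_W)-kb_jp_j,\qquad\dot M=-kb_Np_N.$$
In particular $M>0$. Put $f_j=1-p_{\{1,\dots,j\}}/M$ and $f_0=1$. Since $\dot M\le0$,
$$\dot f_j\le-k(j+b_j)f_j+kb_jf_{j-1},\qquad f_j(0)=0,\qquad 1\le j<N,$$
and $\frac d{ds}\ln M=-kb_Nf_{N-1}$.

Let $\psi_0=1$, and let $\psi_j\ge0$ be the $T$-periodic solution of
$$\dot\psi_j=-k(j+b_j)\psi_j+kb_j\psi_{j-1}.$$
Comparison and induction on $j$ give $f_j\le\psi_j$. It therefore suffices to prove that $J=k\int_0^Tb_N\psi_{N-1}\,ds$ is at most $\rho(k)$.

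Let $Y_j$ be the value of $\psi_j$ at the start of pulse $j$, with $Y_0=1$. When a time $x\in[0,\tau]$ remains in pulse $j$, we have $\psi_{j-1}=Y_{j-1}e^{k(j-1)x}$. Integrating the equation of $\psi_j$ over one period gives
$$Y_j\big(1-e^{-k(jT+\tau)}\big)=Y_{j-1}\,e^{-kj(T-\tau)}\,\frac{1-e^{-2k\tau}}2.$$
Equivalently,
$$\frac{Y_j}{Y_{j-1}}=\frac{e^{-kj(T-2\tau)/2-k\tau/2}}{1+jL}\cdot\frac{\phi(k\tau)}{\phi(k(jT+\tau)/2)}.\tag{17}$$
In the same way,
$$J=Y_{N-1}\,k\tau\,e^{k(N-1)\tau/2}\,\phi\big(k(N-1)\tau/2\big).$$

Insert the product of (17) over $j=1,\dots,N-1$. The factors $e^{-k\tau/2}$ cancel $e^{k(N-1)\tau/2}$. For $j\le N-2$, the quotient of values of $\phi$ in (17) is at most one. The quotient for $j=N-1$ absorbs the remaining value of $\phi$, because
$$\phi(k\tau)\,\phi\big(k(N-1)\tau/2\big)\le\phi\big(k(N+1)\tau/2\big)\le\phi\big(k((N-1)T+\tau)/2\big).$$
The product of the other factors is $\rho(k)$. ∎

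**Proof of Lemma 3.7:** We first reduce the product to a single sweep along a path, and then bound the sweep.

*Step 1.* For $x\in\mathbb R^N$, let $x_1^*\ge\dots\ge x_N^*$ be the ordered absolute values of its entries, and set $x_{N+1}^*=0$. Put $S_j(x)=x_1^*+\dots+x_j^*$ for $0\le j\le N$, and define $S_{N+1}=S_{N-1}$. Each $S_j$ is convex and invariant under signed permutations.

Each projection $\Pi_l$ is an average of signed permutation matrices. Indeed, one averages over the permutations within components and over the sign changes in components that receive from the leader.

Fix $x(0)$, put $x(l)=\Pi_lx(l-1)$, and interpolate linearly to get a path $x(s)$ on $[0,q]$. If $l-1\le s\le s'\le l$, then $x(s')$ is a convex combination of $x(s)$ and $\Pi_lx(s)$. Hence every $S_j(x(s))$ is nonincreasing in $s$.

For each $j\in\{1,\dots,N\}$ there is a time $s_j$ at which $x_j^*=x_{j+1}^*$. Otherwise, by continuity, a fixed set $W$ of $j$ indices would carry nonzero entries, strictly larger in absolute value than all the others, along the whole path. Some graph $l$ has an edge into a node $i\in W$ from a node $i'\notin W$. Then $x_i(l)=x_{i'}(l)$, with the leader's entry read as zero, which is a contradiction. At time $s_j$ we thus have
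$$S_j=\tfrac12(S_{j-1}+S_{j+1}).\tag{18}$$

Order the indices as $j_1,\dots,j_N$ with $s_{j_1}\le\dots\le s_{j_N}$. Define
$$n_j=\frac{\mathbf e_j-\mathbf e_{j+1}}{\sqrt2}\quad(j<N),\qquad n_N=\mathbf e_N,$$
$$\xi^0=(x_1^*(0),\dots,x_N^*(0))^\top,\qquad\xi^r=(I-n_{j_r}n_{j_r}^\top)\xi^{r-1}.$$
Each step averages two adjacent entries or sets the last entry to zero. So every $\xi^r$ is nonnegative, with nonincreasing entries. Step $r$ replaces $S_{j_r}$ by $\frac12(S_{j_r-1}+S_{j_r+1})$ and leaves the other sums among $S_1,\dots,S_N$ unchanged.

Monotonicity and (18) now give, by induction on $r$,
$$S_j(x(s_{j_r}))\le S_j(\xi^r),\qquad j=1,\dots,N.$$
Write $\xi=\xi^N$ and $\zeta_j=\xi_j+x_j^*(q)$, with $\zeta_{N+1}=0$. Summation by parts yields
$$\|\xi\|^2-\|x(q)\|^2=\sum_{j=1}^N\big[S_j(\xi)-S_j(x(q))\big](\zeta_j-\zeta_{j+1})\ge0.$$
Since $\|\xi^0\|=\|x(0)\|$, it remains to show that $\|\xi\|\le\mu\|\xi^0\|$.

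*Step 2.* This step is modelled on the Xu–Zikatanov identity [15] and on a numerical radius inequality in [3], but we give a direct argument.

Let $G$ be the invertible matrix with columns $n_{j_1},\dots,n_{j_N}$. Then $G^\top G=I-U-U^\top$, with $U$ strictly lower triangular and entrywise nonnegative. Assign the value $\sin\frac{j\pi}{2N}$ to each index $j<N$ and the value $1/\sqrt2$ to index $N$. Listed in the order $j_1,\dots,j_N$, these values form a positive vector $\omega$, and the addition formula for the sine gives $(U+U^\top)\omega=\mu\omega$.

Let $\Delta$ be the diagonal matrix with entries $(U\omega)_r/\omega_r\in[0,\mu]$. For any vectors $y,z$,
$$2y^\top Uz\le\sum_{r,l}U_{rl}\Big(\frac{\omega_l}{\omega_r}y_r^2+\frac{\omega_r}{\omega_l}z_l^2\Big)=y^\top\Delta y+z^\top(\mu I-\Delta)z.\tag{19}$$
Write $\xi=Gv$, so that $\|\xi\|^2=\|v\|^2-2v^\top Uv$, and put $\theta=v^\top(\mu I-\Delta)v$. Taking $(y,z)=(Uv/\mu,v)$ in (19) gives $\|Uv\|^2\le\mu\theta$. Taking $(y,z)=(v,\mu v)$ gives $(1-\mu^2)\theta\le\mu\|\xi\|^2$. Together,
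$$(1-\mu^2)\|Uv\|^2\le\mu^2\|\xi\|^2.\tag{20}$$

Finally, let $c_r=n_{j_r}^\top\xi^{r-1}$. By Pythagoras, $\|c\|^2=\|\xi^0\|^2-\|\xi\|^2$. The relations $n_{j_r}^\top\xi^r=0$ and $\xi^r=\xi+\sum_{l>r}c_ln_{j_l}$ give $G^\top\xi=U^\top c$. Hence $\|\xi\|^2=c^\top Uv\le\|c\|\,\|Uv\|$. With (20), this implies
$$(1-\mu^2)\|\xi\|^2\le\mu^2\|c\|^2=\mu^2\big(\|\xi^0\|^2-\|\xi\|^2\big),$$
which is $\|\xi\|\le\mu\|\xi^0\|$. ∎

The comparison of norms at the end of Step 1 is the standard weak majorization argument [6].
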